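\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CC}{\mathcal{C}^\cap_\infty}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\h}{h_{\mathrm{fin}}}
\newcommand{\cd}{\mathsf{CDim}}
\newcommand{\nbd}{\mathsf{NBDim}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Exact Asymptotic Cost of Private Uniform Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic sample complexity of differentially private uniform language generation for every language class, including the leading constant. If a nontrivial class can be privately generated, then the optimal number of examples is $(\kappa+o(1))\varepsilon^{-1}\ln(\varepsilon/\delta)$ as $\delta/\varepsilon\to0$, where $\kappa$ is an integer that we call the stable Helly number. For a class with Helly number $h$ and nested branching dimension $d$, the generator of Wang and Ye has leading coefficient $O(h2^d)$. We prove that $h\le\kappa\le d+1$ and that every such triple with $h\ge2$ occurs. The worst-case coefficient is therefore exactly $d+1$, whatever the Helly number. The linear bound follows from a topological Helly theorem for lists of bounded size. Our lower-order term remains exponential in $d^2$.
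\end{abstract}

\section{Introduction}

In language generation~\cite{KM}, an algorithm receives examples from an unknown language in a known class $\C$ and must produce further members of that language. Generation is uniform if one sample size works for the whole class. Without privacy, this sample size is known exactly: it is one more than the closure dimension $\cd(\C)$~\cite{RLT}.

Wang and Ye~\cite{WY} studied the same task under $(\varepsilon,\delta)$-differential privacy~\cite{DMNS}. They introduced the nested branching dimension $\nbd(\C)$ and proved that private uniform generation is possible exactly when $c=\cd(\C)$ and $d=\nbd(\C)$ are finite. Their quantitative bounds also involve the finite-intersection Helly number $h=\h(\C)$. The optimal sample size lies between
\[
\max\bigl(c+1,\ h,\ \Omega(\log^*d)\bigr)
\qquad\text{and}\qquad
c+O\left(\frac{h\,2^d}{\varepsilon}\Bigl(d+\log\frac1{\varepsilon\delta}\Bigr)\right),
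\]
and they ask for the right joint dependence on $h$ and $d$.

These bounds also leave open what stronger privacy costs for a fixed class. The lower bound does not grow as $\delta$ decreases, while the upper bound charges about $h2^d/\varepsilon$ additional examples each time $\delta$ is halved. We study the following question:

\begin{center}
\emph{Exactly how many examples does private generation from a given class require?}
\end{center}

\subsection{Main Results}

Let $n_\C(\varepsilon,\delta)$ be the least sample size of an $(\varepsilon,\delta)$-differentially private uniform generator for $\C$. We assume $\cd(\C)\ge0$, which excludes only the trivial classes whose languages all share an infinite subset. We answer the question to first order as $\delta/\varepsilon\to0$. This limit includes $\delta\to0$ with $\varepsilon$ fixed, as well as $\varepsilon\to0$ with $\delta=\varepsilon^2$.

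Call a set closed if it is the whole example space or an intersection of languages that is itself infinite. A \emph{median} takes several closed sets and returns a closed set that lies in the closure of their union even after any one of them is removed. It is \emph{stable} if varying a single argument produces only boundedly many values. The \emph{stable Helly number} $\kappa(\C)$ is the least $k$ for which there is a stable median with $k+1$ arguments (Definition~\ref{def:median}). This definition involves neither probability nor privacy parameters.

\begin{theorem}\label{thm:exact}
Let $0\le\cd(\C)<\infty$. Then $\C$ is privately uniformly generatable if and only if $\kappa(\C)<\infty$. In that case,
\[
n_\C(\varepsilon,\delta)=\bigl(\kappa(\C)+o(1)\bigr)\,\frac1\varepsilon\ln\frac\varepsilon\delta
\qquad\text{as }\delta/\varepsilon\to0,
\]
uniformly over $0<\varepsilon\le1$.
\end{theorem}

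In particular, the leading coefficient always exists and is an integer. It stays the same if the generator may fail with probability $O(\delta/\varepsilon)$ (Theorem~\ref{thm:lower}). Our main structural result is that this coefficient is at most linear in the nested branching dimension.

\begin{theorem}\label{thm:linear}
Let $0\le c=\cd(\C)<\infty$ and $d=\nbd(\C)<\infty$. Then
\[
\h(\C)\le\kappa(\C)\le d+1,
\]
and $\kappa(\C)=\h(\C)$ if $\C$ is finite. Moreover, there is an absolute constant $C$ such that, for all $\varepsilon,\delta,\gamma\in(0,1]$, an $(\varepsilon,\delta)$-differentially private uniform generator with sample size $n$ exists whenever
\[
n\ \ge\ (1+\gamma)\,\frac{d+1}{\varepsilon}\ln\Bigl(1+\frac\varepsilon\delta\Bigr)
+\frac{2^{Cd^2}+C(c+1)d^2\ln n}{\gamma\varepsilon}.
\]
\end{theorem}

The three parameters satisfy no further relation.

\begin{theorem}\label{thm:examples}
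For all integers $2\le h\le k\le d+1$, there is a countable class $\C$ with $\cd(\C)=0$, $\h(\C)=h$, $\kappa(\C)=k$, and $\nbd(\C)=d$.
\end{theorem}

Together, these theorems answer the question of Wang and Ye for the leading term. Among classes with closure dimension $0$, Helly number $h$, and nested branching dimension $d$, the worst-case sample complexity is $(d+1+o(1))\varepsilon^{-1}\ln(\varepsilon/\delta)$, even when $h=2$. We do not settle the regime in which $\varepsilon$ and $\delta$ are fixed and $d$ grows. There our additive term is larger than their upper bound.

\subsection{Related Work}

\paragraph*{Private Language Generation.}
The closest work is~\cite{WY}. We use its ranks, profiles, and iterated cores, as well as its procedure for removing input examples from the output. Mehrotra, Velegkas, Yu, and Zhou~\cite{MVYZ} study continual release and give uniform bounds for finite classes under pure privacy with positive failure probability. Li, Han, Jiang, and Gao~\cite{LHJG} consider an agnostic statistical model.

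\paragraph*{Private Learning and Stability.}
For Littlestone classes, the dependence of private sample complexity on the dimension has been reduced from doubly exponential~\cite{BLM} to polynomial~\cite{GGKM} and then to nearly linear~\cite{MY}. These results do not apply here, since a privately generatable class can have infinite Littlestone dimension~\cite{WY}. Dharangutte and Sanyal~\cite{DS} characterize private PAC sample complexity up to constant factors through the stable radius, which measures the output mass shared by all large subsamples. Theorem~\ref{thm:exact} rests on a similar connection between privacy and deletions. Because medians can be composed, we obtain a deterministic parameter and the exact constant. Lemma~\ref{lem:popular} is a form of global stability~\cite{BLM}.

\paragraph*{Private Selection and Convex Hulls.}
Helly's theorem is used to find deep points privately in~\cite{BMNS,AAS}, and~\cite{BMNS} proves an $\Omega(m\log(1/\delta)/\varepsilon)$ lower bound for finding a point in a convex hull in $\mathbb R^m$. Our selection step combines distance to instability~\cite{TS}, sparse selection~\cite{GKM}, and a recursion for weights similar to that of optimal partition selection~\cite{DVGM}.

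\paragraph*{Helly-Type Theorems.}
Medians resemble the near-unanimity operations of universal algebra, whose connection with Helly properties is classical~\cite{BP}. Chain maps constrained by a set system were used to bound Helly numbers by Goaoc et al.~\cite{GPPTW}. In our setting the chain map must also have bounded support, even when the class is infinite.

\section{Technical Overview}

An output that is likely on a dataset must remain plausible on all datasets within distance about $\varepsilon^{-1}\ln(\varepsilon/\delta)$. We can think of each of those datasets as having to guess the output from a bounded list. The sample complexity is then determined by the fraction of a dataset that can be changed while keeping such a guess possible. We show that this fraction is $1/\kappa(\C)$.

\paragraph*{Collapsing subdivisions.}
The Helly property gives a median with $h+1$ arguments, but its value may reveal an unbounded amount about one argument. To obtain a stable median, we regard closed sets as vertices and finite families of them as simplices. The center of a simplex is the iterated core of the closure of its union. We repeatedly apply barycentric subdivision with these centers, discarding a simplex when two of its vertices coincide. A lexicographic potential shows that, after a number of rounds depending only on $d$, no simplex with more than $d+1$ vertices survives. The list of a family consists of the vertices of its surviving simplices. A fixed-point argument then proves a Helly theorem for these lists with Helly number $d+1$.

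\subsection{Upper Bound}

Composing a stable median with itself gives lists that tolerate changes to almost a $1/\kappa$ fraction of a sample. These lists grow rapidly with the sample size. We therefore apply the composition only to random subsamples of constant size and keep the outputs that occur frequently. We select from the resulting list using weights that grow at rate almost $\varepsilon$ while they are small, and much more slowly once they can affect the normalizing constant. This avoids the factor of two in the usual exponential mechanism.

\subsection{Lower Bound}

Given a generator using too few examples, we encode $\kappa$ closed sets as equal blocks of its input. By group privacy, much of its output distribution is dominated by each of the distributions obtained by replacing one block. We feed independent draws from this part into an existing stable median and take a frequent value. The result is a stable median with only $\kappa$ arguments, which is impossible.

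\section{Preliminaries}

The example space $\X$ is countably infinite and has a fixed enumeration. A language is an infinite subset of $\X$, and a class is a nonempty, possibly uncountable, family of languages. For $S,S'\in\X^n$, we write $\hat S$ for the set of entries of $S$ and $\dist(S,S')$ for the Hamming distance.

\subsection{Uniform Language Generation}

A randomized algorithm $\A$ on $\X^n$ is a \emph{uniform generator} for $\C$ if, for every $L\in\C$ and every sequence $S$ of $n$ distinct elements of $L$, its output is almost surely an infinite subset of $L\setminus\hat S$.

For $T\subseteq\X$, the closure $\langle T\rangle$ is the intersection of all languages containing $T$, or $\X$ if there are none. We assume throughout that $\bigcap\C$ is finite. The closure dimension $c=\cd(\C)\ge0$ is the supremum of $|T|$ over all $T$ with finite closure, and we assume $c<\infty$.

Let $\CC$ be the family of infinite sets that are intersections of nonempty subfamilies of $\C$. The \emph{closed sets} are the members of $\PP=\CC\cup\{\X\}$. Thus $\langle T\rangle\in\PP$ whenever $|T|>c$. The \emph{join} of a nonempty family $W\subseteq\PP$ is $\bigvee W=\langle\bigcup W\rangle$, the smallest closed set containing all its members.

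A nested branching tree of depth $d$ is a rooted tree labeled by members of $\CC$ in which every root-to-leaf path has $d$ nodes, each label contains the labels of its children, and the labels of the children of each internal node have finite intersection. The supremum of the possible depths is $\nbd(\C)$. The Helly number $\h(\C)$ is the least $h$ such that every subfamily of $\C$ with finite intersection has at most $h$ members with finite intersection. Our assumption on $\bigcap\C$ gives $\h(\C)\ge2$.

\subsection{Differential Privacy}

An algorithm $\A$ on $\X^n$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\A(S)\in E]\le e^\varepsilon\Pr[\A(S')\in E]+\delta$ for every event $E$ and all $S,S'$ with $\dist(S,S')=1$. This includes datasets that have repeated entries or lie in no language. Iterating the inequality gives
\begin{equation}\label{eq:group}
\Pr[\A(S)\in E]\le e^{\varepsilon t}\bigl(\Pr[\A(S')\in E]+\delta/\varepsilon\bigr)
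\qquad\text{if }\dist(S,S')\le t.
\end{equation}
A class is \emph{privately uniformly generatable} if, for all large $n$, it has a $(1,\delta_n)$-differentially private uniform generator with sample size $n$, where $\delta_n=o(1/n)$.

\subsection{Results of Wang and Ye}

\begin{fact}[{\cite[Theorem 1.1, Lemmas 4.7 and 4.8, Theorem 5.17]{WY}}]\label{fact:wy}
\leavevmode
\begin{enumerate}
\item[(a)] A class is privately uniformly generatable if and only if $\cd(\C)$ and $\nbd(\C)$ are finite.
\item[(b)] $\h(\C)=\h(\CC)\le\nbd(\C)+1$.
\item[(c)] Suppose an $(\varepsilon,\delta)$-differentially private algorithm always outputs an infinite set $K$. For every $\eta>0$, it can be converted into an $(\varepsilon,\delta+\eta)$-differentially private algorithm that outputs an infinite subset of $K\setminus\hat S$.
\end{enumerate}
\end{fact}

The next lemma collects what we need from their theory of cores.

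\begin{lemma}[{\cite[Fact 4.3 and Section 5.1]{WY}}]\label{lem:centers}
Suppose $D=\nbd(\C)+1<\infty$. There are maps $\rho:\PP\to[D]$, $\pi:\PP\to[2^D]$, and $p:\PP\to\PP$ with $p(K)\subseteq K$ such that, for all closed sets $H\subseteq K$:
\begin{enumerate}
\item[(i)] $\rho(H)\le\rho(K)$, and equality implies $p(K)\subseteq H$;
\item[(ii)] $\pi(H)\le\pi(K)$, and equality implies $p(H)=p(K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The class $\C\cup\{\X\}$ has nested branching dimension at most $D$. Indeed, in a tree of depth at least two, some child of the root has a label other than $\X$, and its subtree is a tree for $\C$. For this enlarged class, let $\rho$ be the rank and $p$ the iterated core of~\cite{WY}. The set $p(K)$ is closed and lies in every closed subset of $K$ of the same rank, which gives (i). Let $\pi$ number the at most $2^D$ profiles in the reverse of their order in~\cite{WY}. Their Lemmas 5.7 and 5.8 then give (ii).
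\end{proof}

\section{Stable Medians and the Helly Property}

\begin{definition}[Stable Helly Number]\label{def:median}
For $m\ge2$, a map $f:\PP^m\to\PP$ is a \emph{median} if
\[
f(K_1,\dots,K_m)\subseteq\bigvee_{j\ne i}K_j
\qquad\text{for all }K_1,\dots,K_m\in\PP\text{ and }i\in[m].
\]
It is \emph{stable with bound $A$} if it takes at most $A<\infty$ values whenever $m-1$ of its arguments are fixed. The stable Helly number $\kappa(\C)$ is the least $k\ge1$ for which a stable $(k+1)$-ary median exists, or $\infty$ if there is none.
\end{definition}

Adding an ignored argument preserves both properties. Thus stable medians exist in every arity greater than $\kappa(\C)$.

\begin{lemma}\label{lem:helly}
If $\nbd(\C)<\infty$, then $\h(\C)\le\kappa(\C)$. If $\C$ is finite, then equality holds.
\end{lemma}
\begin{proof}
Let $f$ be a $(k+1)$-ary median, and consider a family of languages in which any $k$ or fewer have infinite intersection. We show by induction that any $r$ of them, say $L_1,\dots,L_r$, have infinite intersection. For $r>k$, the sets $K_i=\bigcap_{j\ne i}L_j$, $i\in[k+1]$, are closed by induction. Each $L_j$ contains all but at most one of them, so it contains $f(K_1,\dots,K_{k+1})$. This completes the induction. Since $\h(\C)$ is finite by Fact~\ref{fact:wy}(b), the whole family has infinite intersection. Hence $\h(\C)\le k$.

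Now let $h=\h(\C)$ and $K_1,\dots,K_{h+1}\in\PP$. Any $h$ of the joins $\bigvee_{j\ne i}K_j$ contain a common $K_j$. By Fact~\ref{fact:wy}(b), the intersection of all $h+1$ joins is infinite, and this intersection defines a median. It is stable when $\C$, and hence $\PP$, is finite.
\end{proof}

Both our upper and lower bounds use the following consequence of stability.

\begin{lemma}\label{lem:popular}
Let $f$ be a stable $m$-ary median with bound $A$. If $Y_1,\dots,Y_m$ are independent, finitely supported random closed sets, then $f(Y_1,\dots,Y_m)$ takes some value with probability at least $A^{-m}$.
\end{lemma}
\begin{proof}
Let $Z=f(Y_1,\dots,Y_m)$. The chain rule and independence give
\[
H(Z)=\sum_i I(Z;Y_i\mid Y_{<i})\le\sum_i I(Z;Y_i\mid Y_{-i})\le\sum_iH(Z\mid Y_{-i})\le m\ln A,
\]
where $Y_{-i}$ omits $Y_i$. The largest atom of $Z$ has probability at least $e^{-H(Z)}$.
\end{proof}

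\subsection{Collapsing Subdivisions}

For the rest of this section, assume $D=\nbd(\C)+1<\infty$, fix $\rho,\pi,p$ from Lemma~\ref{lem:centers}, and set $\ell=2^{D(D+1)+2}$. A \emph{flag} of a $w$-element set $\tau$ is a chain $F_1\subset\dots\subset F_w=\tau$ with $|F_j|=j$.

\begin{definition}[Successor]
Let $\tau\subseteq\PP$ have $w\ge1$ elements. A \emph{successor} of $\tau$ is a family
\[
\Bigl\{p\bigl(\textstyle\bigvee F_1\bigr),\dots,p\bigl(\textstyle\bigvee F_w\bigr)\Bigr\},
\]
where $F_1\subset\dots\subset F_w$ is a flag of $\tau$ for which these $w$ closed sets are distinct. A \emph{descendant} of $\tau$ is a family obtained from $\tau$ by passing to a successor exactly $\ell$ times.
\end{definition}

To measure progress, define the \emph{signature} of a finite family by $\sigma(\varnothing)=()$ and, writing $K=\bigvee\tau$,
\[
\sigma(\tau)=
\begin{cases}
(\pi(K))\frown\sigma\bigl(\tau\setminus\{p(K)\}\bigr)&\text{if }p(K)\in\tau,\\
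(\pi(K),\infty)&\text{otherwise.}
\end{cases}
\]
Here $\frown$ is concatenation. We order signatures lexicographically, with a proper prefix preceding its extensions.

\begin{lemma}\label{lem:signature}
If $\tau'$ is a successor of $\tau$, then $\sigma(\tau')\le\sigma(\tau)$. Equality implies $|\tau|\le\rho(\bigvee\tau)$.
\end{lemma}
\begin{proof}
We use induction on $w=|\tau|$. Let $F_1\subset\dots\subset F_w$ be the flag defining $\tau'$. Write $K_j=\bigvee F_j$, $K=K_w$, $K'=\bigvee\tau'$, and $v=p(K)$. Since $p(K_j)\subseteq K_j$, we have $K'\subseteq K$. If $\pi(K')<\pi(K)$, the signature strictly decreases. We may therefore assume $\pi(K')=\pi(K)$. Then $p(K')=v\in\tau'$ by Lemma~\ref{lem:centers}(ii), so
\[
\sigma(\tau')=(\pi(K))\frown\sigma(\tau'\setminus\{v\}).
\]
If $v\notin\tau$, this is strictly smaller than $\sigma(\tau)=(\pi(K),\infty)$, because no signature begins with $\infty$. If $v\in\tau$ and $w=1$, then $\tau'=\tau$ and both claims hold.

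It remains to consider $v\in\tau$ and $w\ge2$. We claim that $v\not\subseteq K_{w-1}$. Otherwise every member of $\tau'$ would lie in $K_{w-1}$, giving $K'\subseteq K_{w-1}\subseteq K$. Lemma~\ref{lem:centers}(ii) would then give $\pi(K_{w-1})=\pi(K)$ and $p(K_{w-1})=p(K_w)$, contrary to the definition of a successor.

The claim has two consequences. First, $\rho(K_{w-1})<\rho(K)$ by Lemma~\ref{lem:centers}(i). Second, $v\notin F_{w-1}$, so $F_{w-1}=\tau\setminus\{v\}$ and $\tau'\setminus\{v\}$ is a successor of $\tau\setminus\{v\}$. Since $\sigma(\tau)=(\pi(K))\frown\sigma(\tau\setminus\{v\})$, induction gives $\sigma(\tau')\le\sigma(\tau)$. In the case of equality, it also gives $w-1\le\rho(K_{w-1})\le\rho(K)-1$.
\end{proof}

\begin{theorem}\label{thm:collapse}
A family of more than $D$ closed sets has no descendant.
\end{theorem}
\begin{proof}
We first count signatures. Suppose the recursion defining $\sigma$ passes from $\tau$, with join $K$, to a nonempty family $\tau\setminus\{p(K)\}$. If the rank of the join does not drop, then the new join contains $p(K)$ by Lemma~\ref{lem:centers}(i), so it equals $K$. Since $p(K)$ has been removed, the recursion stops at this new family. Thus the ranks strictly decrease except possibly at the last step, and a signature has at most $D+1$ finite entries. Nonempty families therefore have at most $2\sum_{j=1}^{D+1}2^{Dj}\le\ell$ signatures.

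For a family of more than $D$ sets, every successor step strictly decreases the signature by Lemma~\ref{lem:signature}. A descendant would give $\ell+1$ different signatures.
\end{proof}

\subsection{A Helly Theorem for Lists}

For a finite nonempty $W\subseteq\PP$, let $\Gamma(W)$ consist of all closed sets that belong to a descendant of some nonempty subset of $W$. The map $\Gamma$ is monotone, and every member of $\Gamma(W)$ is contained in $\bigvee W$. Only subsets of size at most $D$ contribute, and each has at most $D!$ successors. Hence
\begin{equation}\label{eq:size}
|\Gamma(W)|\le D\,(D!)^\ell\,|W|^D.
\end{equation}

\begin{theorem}\label{thm:listhelly}
Let $W_1,\dots,W_R$ be finite subsets of $\PP$, any $D$ or fewer of which have a common member. Then $\Gamma(W_1),\dots,\Gamma(W_R)$ have a common member.
\end{theorem}
\begin{proof}
For a set $V$, let $C_*(V)$ be the simplicial chain complex over $\mathbb F_2$ whose simplices are all nonempty finite subsets of $V$. A map $a$ from these subsets to a set $V'$ induces a linear map $a_\#:C_*(V)\to C_*(V')$ by
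\[
a_\#(\tau)=\sum_{\text{flags }F_1\subset\dots\subset F_w\text{ of }\tau}\{a(F_1),\dots,a(F_w)\},
\]
where terms with a repeated vertex are omitted. This is the barycentric subdivision operator followed by the chain map of a simplicial map. It is therefore a chain map, and it sends vertices to vertices.

Let $b(F)=p(\bigvee F)$ and $\phi=(b_\#)^\ell:C_*(\PP)\to C_*(\PP)$. Every simplex appearing in $\phi(\tau)$ is a descendant of $\tau$.

Suppose the conclusion fails. For each $y\in\PP$, choose $i(y)$ with $y\notin\Gamma(W_{i(y)})$. Put $W=\bigcup_iW_i$. By hypothesis, for each nonempty $F\subseteq\PP$ with $|F|\le D$, we can choose
\[
a(F)\in\bigcap_{y\in F}W_{i(y)}.
\]
For larger finite $F$, choose $a(F)\in W$ arbitrarily. Then $\theta=a_\#\circ\phi$ restricts to a chain map from $C_*(W)$ to itself that sends vertices to vertices.

The complex $C_*(W)$ is that of a finite simplex. Its homology is $\mathbb F_2$ in degree zero, where $\theta$ acts as the identity, and vanishes elsewhere. The Hopf trace formula~\cite[Section 2.C]{Hat} says that the alternating sums of traces on chains and on homology agree. Thus $\theta$ has a nonzero diagonal entry: some simplex $\tau\subseteq W$ appears in $\theta(\tau)$.

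Consequently, some descendant $\tau^*$ of $\tau$ has a flag $F_1\subset\dots\subset F_w$ with $\tau=\{a(F_1),\dots,a(F_w)\}$. Theorem~\ref{thm:collapse} gives $w\le D$. Write $F_1=\{y\}$. Every $F_j$ contains $y$, so $\tau\subseteq W_{i(y)}$. But then $y\in\tau^*\subseteq\Gamma(W_{i(y)})$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:linear}
$\kappa(\C)\le\nbd(\C)+1$.
\end{corollary}
\begin{proof}
Given $K_1,\dots,K_{D+1}\in\PP$, let $W_i=\{K_j:j\ne i\}$. Any $D$ of these families have a common member, so we can choose $f(K_1,\dots,K_{D+1})\in\bigcap_i\Gamma(W_i)$. This is a median. Since $W_i$ does not depend on the $i$-th argument, \eqref{eq:size} shows that it is stable.
\end{proof}

\section{Upper Bound}

Our generators select their output from a list determined by the dataset.

\begin{definition}[List System]
Let $s\ge0$ be an integer. A \emph{list system} on $\X^n$ of size $B$ and radius $s$ assigns to each $S\in\X^n$ a family $\LL(S)$ of at most $B$ closed sets such that:
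\begin{enumerate}
\item If $S$ has distinct entries, then every member of $\LL(S)$ is contained in $\langle\hat S\rangle$.
\item For every $S$, some closed set belongs to $\LL(S')$ for all $S'$ with $\dist(S,S')\le s$.
\end{enumerate}
\end{definition}

\subsection{Private Selection}

\begin{lemma}\label{lem:selection}
Let $\varepsilon,\delta\in(0,1]$ and $\gamma\in(0,1/2]$. Suppose there is a list system on $\X^n$ of size $B$ and radius
\[
s\ge\frac{\ln(1+4B\varepsilon/\delta)}{(1-\gamma)\varepsilon}+\frac{4\ln(1+B)}{\gamma\varepsilon}.
\]
Then $\C$ has an $(\varepsilon,\delta)$-differentially private uniform generator with sample size $n$.
\end{lemma}
\begin{proof}
Set $\alpha_1=e^{(1-\gamma)\varepsilon}-1\le2\varepsilon$, $\alpha_2=\gamma\varepsilon/2$, and $\xi=\delta/(2B)$. Define a nondecreasing sequence by $w_0=0$ and
\[
w_{j+1}=\min\bigl\{1,\ (1+\alpha_1)w_j+\xi,\ (1+\alpha_2)w_j+\alpha_2/B\bigr\}.
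\]
A step ending below $1$ either multiplies $w_j+\xi/\alpha_1$ by $1+\alpha_1$ or multiplies $w_j+1/B$ by $1+\alpha_2$. The number of such steps is at most
\[
\frac{\ln(1+\alpha_1/\xi)}{\ln(1+\alpha_1)}+\frac{\ln(1+B)}{\ln(1+\alpha_2)}\le s.
\]
Hence $w_{s+1}=1$.

For $y\in\PP$, let $q(S,y)$ be the distance from $S$ to a dataset whose list omits $y$, capped at $s+1$. Put $w_S(y)=w_{q(S,y)}$ and $Z_S=\sum_yw_S(y)$. The weights vanish outside $\LL(S)$, and the radius condition gives $Z_S\ge1$. Output $y$ with probability $w_S(y)/Z_S$.

If $\dist(S,S')=1$, then $|q(S,y)-q(S',y)|\le1$, and therefore
\[
w_S(y)\le(1+\alpha_1)w_{S'}(y)+\xi,
\qquad
w_{S'}(y)\le(1+\alpha_2)w_S(y)+\alpha_2/B.
\]
Summing the second inequality over $\LL(S')$ gives $Z_{S'}\le(1+\alpha_2)Z_S+\alpha_2\le e^{\gamma\varepsilon}Z_S$. For an event $E$, summing the first over $E\cap\LL(S)$ gives
\[
\frac{w_S(E)}{Z_S}\le\frac{(1+\alpha_1)w_{S'}(E)+B\xi}{Z_S}
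\le e^\varepsilon\frac{w_{S'}(E)}{Z_{S'}}+\frac\delta2.
\]
Thus the selection is $(\varepsilon,\delta/2)$-differentially private. If $S$ consists of distinct elements of a language, every possible output is an infinite subset of that language. Fact~\ref{fact:wy}(c), with $\eta=\delta/2$, removes the input examples.
\end{proof}

\subsection{Lists from Nested Branching}

For $S=(x_1,\dots,x_n)$ and a set $T$ of $c+1$ positions, let $K(S,T)=\langle\{x_i:i\in T\}\rangle$ if these entries are distinct, and $K(S,T)=\X$ otherwise. In both cases $K(S,T)$ is closed. For $J\subseteq[n]$, define
\[
W(S,J)=\{K(S,T):T\subseteq J,\ |T|=c+1\}.
\]
This family is monotone in $J$ and depends only on the entries in $J$. If $S$ has distinct entries, its members are contained in $\langle\hat S\rangle$.

\begin{lemma}\label{lem:explicit}
Let $D=\nbd(\C)+1<\infty$. For every $n>c$, there is a list system on $\X^n$ of size $D(D!)^\ell n^{(c+1)D}$ and radius $s=\lfloor(n-c-1)/D\rfloor$.
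\end{lemma}
\begin{proof}
Set $\LL(S)=\Gamma(W(S,[n]))$. The containment condition holds, and \eqref{eq:size} bounds the size. Any $D$ sets $J\subseteq[n]$ with $|J|\ge n-s$ share $c+1$ positions, so their families $W(S,J)$ have a common member. Theorem~\ref{thm:listhelly} gives a closed set $y$ that lies in $\Gamma(W(S,J))$ for all such $J$. If $\dist(S,S')\le s$, take $J$ to be the positions where $S$ and $S'$ agree. Then $y\in\Gamma(W(S',J))\subseteq\LL(S')$.
\end{proof}

\subsection{Lists from a Stable Median}

Suppose $k=\kappa(\C)<\infty$. Let $m=k+1$, and fix a stable $m$-ary median $f$ with bound $A$. We do not assume here that $\nbd(\C)$ is finite.

For a finite nonempty $W\subseteq\PP$, let $\Delta(W)$ consist of $W$ together with all values of $f$ on tuples having at least $k$ coordinates in $W$. The map $\Delta$ is monotone. Stability gives $|\Delta(W)|\le|W|+mA|W|^k$, and the median property shows that every member of $\Delta(W)$ is contained in $\bigvee W$. Write $\Delta^r$ for its $r$-th iterate.

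\begin{lemma}\label{lem:iterate}
If any $k$ or fewer of the finite families $W_1,\dots,W_r$ have a common member, then $\Delta^r(W_1),\dots,\Delta^r(W_r)$ have a common member.
\end{lemma}
\begin{proof}
This is immediate for $r\le k$. For $r>k$, induction gives $K_i\in\bigcap_{j\ne i}\Delta^{r-1}(W_j)$ for each $i\in[m]$. Each $\Delta^{r-1}(W_j)$ contains at least $k$ coordinates of $(K_1,\dots,K_m)$. Hence $f(K_1,\dots,K_m)\in\Delta^r(W_j)$ for all $j$.
\end{proof}

\begin{lemma}\label{lem:constantlists}
For every $\gamma\in(0,1/2]$, there are $N$ and $B$ such that, for all $n\ge N$, there is a list system on $\X^n$ of size $B$ and radius $\lfloor(1-\gamma)n/k\rfloor$.
\end{lemma}
\begin{proof}
Choose $N$ so that
\[
\gamma N/2\ge c+1
\qquad\text{and}\qquad
m\exp\bigl(-\gamma^2N/(2k^2)\bigr)\le A^{-m}/2,
\]
and put $R=2^N$. For an $N$-element set $U\subseteq[n]$, call $J\subseteq U$ large if $|U\setminus J|\le(1-\gamma/2)N/k$. Any $k$ large subsets share at least $c+1$ positions. By Lemma~\ref{lem:iterate}, we can choose a closed set $g(S,U)$ that belongs to $\Delta^R(W(S,J))$ for every large $J\subseteq U$.

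Let $U_1,\dots,U_m$ be independent uniform $N$-element subsets of $[n]$, and define
\[
\Lambda(S)=\Delta^{R+1}\bigl(W(S,U_1\cup\dots\cup U_m)\bigr),
\qquad
\LL(S)=\bigl\{y:\Pr[y\in\Lambda(S)]\ge A^{-m}/2\bigr\}.
\]
The size of $\Lambda(S)$ is bounded by a constant $B_0$ independent of $n$ and $S$. Thus $|\LL(S)|\le B:=2A^mB_0$. If $S$ has distinct entries, all members of $\Lambda(S)$, and hence of $\LL(S)$, are contained in $\langle\hat S\rangle$.

To check the radius, fix $S$. By Lemma~\ref{lem:popular}, the random set $Y=f(g(S,U_1),\dots,g(S,U_m))$ takes some value $y$ with probability at least $A^{-m}$. Suppose $\dist(S,S')\le(1-\gamma)n/k$, and let $J_i$ consist of the positions in $U_i$ where $S$ and $S'$ agree. Hoeffding's inequality for sampling without replacement~\cite{Hoe} shows that $J_i$ fails to be large with probability at most $\exp(-\gamma^2N/(2k^2))$. When every $J_i$ is large,
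\[
g(S,U_i)\in\Delta^R(W(S,J_i))=\Delta^R(W(S',J_i))\qquad\text{for all }i,
\]
so $Y\in\Lambda(S')$. It follows that $\Pr[y\in\Lambda(S')]\ge A^{-m}-A^{-m}/2$, and $y\in\LL(S')$.
\end{proof}

\section{Lower Bound}

\subsection{From Generators to Medians}

The lower bound allows the generator to fail and does not require it to exclude its input.

\begin{theorem}\label{thm:lower}
Suppose $2\le k=\kappa(\C)<\infty$. There is a constant $C_0$, depending only on $\C$, with the following property. Let $\varepsilon,\delta>0$, and let $\A$ be $(\varepsilon,\delta)$-differentially private on $\X^n$. Suppose that, on any $n$ distinct elements of any $L\in\C$, it outputs an infinite subset of $L$ with probability at least $1-\beta$. Then
\[
n\ge\frac k\varepsilon\ln\frac1{8k\delta/\varepsilon+C_0\beta}-k.
\]
\end{theorem}
\begin{proof}
Let $m=k+1$, fix a stable $m$-ary median $f$ with bound $A$, and set $C_0=4mA^m$. Write $t=\lceil n/k\rceil$ and $\lambda=e^{\varepsilon t}$. If the conclusion fails, then $\lambda(8k\delta/\varepsilon+C_0\beta)<1$, so
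\begin{equation}\label{eq:small}
\lambda\delta/\varepsilon<\frac1{8k}
\qquad\text{and}\qquad
4m\lambda\beta<A^{-m}.
\end{equation}
We construct a stable $k$-ary median, contradicting the definition of $k$.

Replace the output of $\A$ by the closure of its first $c+1$ elements if it is infinite, and by $\X$ otherwise. This post-processing takes countably many values, all closed. Let $Q_S$ be its distribution on input $S$.

Partition $[n]$ into $k$ blocks of size at most $t$, allowing empty blocks. Let $F(K)$ be the first $n$ elements of a closed set $K$. Given $K_1,\dots,K_k\in\PP$, greedily choose a dataset $S$ with distinct entries whose $j$-th block is drawn from $F(K_j)$. For each $i\in[k]$, obtain $S^i$ by refilling the $i$-th block from some $F(K_j)$ with $j\ne i$, keeping all entries distinct. Thus $\dist(S,S^i)\le t$, and all entries of $S^i$ lie in $\bigcup_{j\ne i}F(K_j)$.

Let $E_i=\{y:Q_S(y)>2\lambda Q_{S^i}(y)\}$. By \eqref{eq:group} and \eqref{eq:small},
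\[
Q_S(E_i)\le\lambda Q_{S^i}(E_i)+\frac1{8k}\le\frac12Q_S(E_i)+\frac1{8k}.
\]
Hence $Q_S(\bigcup_iE_i)\le1/4$. Choose a finite set $G$ disjoint from all the $E_i$ with $Q_S(G)\ge1/2$, and let $\mu$ be $Q_S$ conditioned on $G$. Then
\begin{equation}\label{eq:dominate}
\mu(y)\le4\lambda Q_{S^i}(y)\qquad\text{for all }y\text{ and all }i\in[k].
\end{equation}
Using Lemma~\ref{lem:popular}, define $g(K_1,\dots,K_k)$ to be a value that $f$ takes with probability at least $A^{-m}$ on $m$ independent draws from $\mu$.

To see that $g$ is a median, fix $i$ and a language $L$ containing $\bigcup_{j\ne i}K_j$. The dataset $S^i$ consists of distinct elements of $L$, so $Q_{S^i}(\{y:y\not\subseteq L\})\le\beta$. By \eqref{eq:dominate} and \eqref{eq:small}, the probability that any of the $m$ draws from $\mu$ is not contained in $L$ is less than $A^{-m}$. Thus $g(K_1,\dots,K_k)$ is the value of $f$ on some tuple of subsets of $L$, and is itself contained in $L$. Intersecting over all such $L$ gives $g(K_1,\dots,K_k)\subseteq\bigvee_{j\ne i}K_j$. If there is no such $L$, this join is $\X$ and the inclusion is trivial.

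To see that $g$ is stable, fix all arguments except $K_i$. There are at most $(kn)^n$ possibilities for $S^i$. By \eqref{eq:dominate}, the map $f$ takes the value $g(K_1,\dots,K_k)$ with probability at least $(4\lambda A)^{-m}$ on independent draws from $Q_{S^i}$. For each $S^i$, at most $(4\lambda A)^m$ values have this property. Hence $g$ is stable with bound $(kn)^n(4\lambda A)^m$.
\end{proof}

\subsection{Wrapping Up}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $\C$ is privately uniformly generatable, then $\kappa(\C)<\infty$ by Fact~\ref{fact:wy}(a) and Corollary~\ref{cor:linear}. Conversely, suppose $k=\kappa(\C)<\infty$. Lemmas~\ref{lem:selection} and~\ref{lem:constantlists} give a $(1,e^{-\Omega(n)})$-differentially private uniform generator for every large $n$. Thus $\C$ is privately uniformly generatable. In particular, $\nbd(\C)<\infty$, and Lemma~\ref{lem:helly} gives $k\ge\h(\C)\ge2$.

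Fix $\gamma\in(0,1/2]$. For $0<\delta\le\varepsilon\le1$, the same two lemmas and Theorem~\ref{thm:lower} with $\beta=0$ give
\[
\frac k\varepsilon\ln\frac{\varepsilon}{8k\delta}-k
\ \le\ n_\C(\varepsilon,\delta)\ \le\
\frac{k}{(1-\gamma)^2\varepsilon}\ln\frac\varepsilon\delta+\frac{C_1}{\varepsilon},
\]
where $C_1$ depends only on $\C$ and $\gamma$. Divide by $\varepsilon^{-1}\ln(\varepsilon/\delta)$, let $\delta/\varepsilon\to0$, and then let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The statements about $\kappa(\C)$ are Lemma~\ref{lem:helly} and Corollary~\ref{cor:linear}. The list system of Lemma~\ref{lem:explicit} has radius at least $(n-c-1)/(d+1)-1$, and its size satisfies
\[
\ln B\le2^{O(d^2)}+(c+1)(d+1)\ln n.
\]
Apply Lemma~\ref{lem:selection} with $\gamma/2$ in place of $\gamma$. The stated condition on $n$ suffices because $1/(1-\gamma/2)\le1+\gamma$ and $\ln(1+4B\varepsilon/\delta)\le\ln(1+\varepsilon/\delta)+\ln(4B)$.
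\end{proof}

Theorem~\ref{thm:examples} is proved in Appendix~\ref{app:examples}.

\section{Discussion}

\paragraph*{Finite and infinite classes.}
For a finite class, every closed set can be guessed without seeing the data, and the leading coefficient is the ordinary Helly number. For an infinite class, a set can be valid for all large subsamples and still be impossible to guess from some of them. The subspace examples in Appendix~\ref{app:examples} show that this alone can raise the coefficient from $2$ to $d+1$.

\paragraph*{Remaining gap.}
The exponential part of our additive term comes from the number $\ell$ of subdivisions. We have not shown that it is necessary, and the error term in Theorem~\ref{thm:exact} depends on the class. It remains open whether $\mathrm{poly}(\cd(\C),\nbd(\C))$ examples suffice when $\varepsilon=1$ and $\delta$ is inverse polynomial in the sample size.

\section*{AI Disclosure}
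This manuscript, including its proofs, was produced by an AI system.

\begin{thebibliography}{GPPTW17}
\bibitem[AAS26]{AAS} M. Afzali, H. Ashtiani, and A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
\bibitem[BLM20]{BLM} M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.
\bibitem[BMNS19]{BMNS} A. Beimel, S. Moran, K. Nissim, and U. Stemmer. Private center points and learning of halfspaces. In \emph{COLT}, 2019.
\bibitem[BP75]{BP} K. Baker and A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift}, 143, 1975.
\bibitem[DMNS06]{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[DS27]{DS} P. Dharangutte and A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950, 2027.
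\bibitem[DVGM22]{DVGM} D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam. Differentially private partition selection. \emph{Proceedings on Privacy Enhancing Technologies}, 2022.
\bibitem[GGKM21]{GGKM} B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.
\bibitem[GKM20]{GKM} B. Ghazi, R. Kumar, and P. Manurangsi. Differentially private clustering: Tight approximation ratios. In \emph{NeurIPS}, 2020.
\bibitem[GPPTW17]{GPPTW} X. Goaoc, P. Pat\'ak, Z. Pat\'akov\'a, M. Tancer, and U. Wagner. Bounding Helly numbers via Betti numbers. In \emph{A Journey Through Discrete Mathematics}. Springer, 2017.
\bibitem[Hat02]{Hat} A. Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem[Hoe63]{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
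\bibitem[KM24]{KM} J. Kleinberg and S. Mullainathan. Language generation in the limit. In \emph{NeurIPS}, 2024.
\bibitem[LHJG26]{LHJG} X. Li, A. Han, J. Jiang, and J. Gao. On the price of privacy for language identification and generation. arXiv:2604.07238, 2026.
\bibitem[MVYZ26]{MVYZ} A. Mehrotra, G. Velegkas, X. Yu, and F. Zhou. Differentially private language generation and identification in the limit. arXiv:2604.08504, 2026.
\bibitem[MY26]{MY} S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
\bibitem[RLT25]{RLT} V. Raman, J. Li, and A. Tewari. Generation through the lens of learning theory. In \emph{COLT}, 2025.
\bibitem[TS13]{TS} A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In \emph{COLT}, 2013.
\bibitem[WY26]{WY} D. Wang and P. Ye. Private uniform language generation. arXiv:2611.00797, 2026.
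\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:examples}}\label{app:examples}

\subsection{Intervals of Subspaces}

Fix $k\ge2$. For each prime $q$, let $\mathcal V_q$ be the set of nonzero proper subspaces of $\mathbb F_q^k$, and regard these sets as disjoint for different $q$. For $U\subseteq V$ in $\mathcal V_q$, define
\[
L_{U,V}=\{Y\in\mathcal V_q:U\subseteq Y\subseteq V\}\times\mathbb N.
\]
Let $\C_1$ be the countable class of all these languages, over all primes $q$.

\begin{lemma}\label{lem:flags}
We have $\cd(\C_1)=0$, $\h(\C_1)=2$, and $\nbd(\C_1)\le k-1$. The class has no stable $k$-ary median, even after enlarging the example space and adding languages supported on the new examples.
\end{lemma}
\begin{proof}
A family of languages $L_{U_i,V_i}$ has nonempty intersection exactly when they use the same prime and $U_i\subseteq V_j$ for all $i,j$. The intersection is then the language $L_{\sum_iU_i,\,\bigcap_iV_i}$. This condition is pairwise, and some two languages are disjoint, so $\cd(\C_1)=0$ and $\h(\C_1)=2$. Every nested branching tree has a root-to-leaf path with strictly decreasing labels. Along it, $\dim V-\dim U\in\{0,\dots,k-2\}$ strictly decreases. Hence $\nbd(\C_1)\le k-1$.

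Suppose $f$ is a stable $k$-ary median with bound $A$. Take a complete flag of subspaces $0=V_0\subset V_1\subset\dots\subset V_k=\mathbb F_q^k$. Omitting the last argument in the median condition gives
\[
f\bigl(L_{V_1,V_1},\dots,L_{V_{k-1},V_{k-1}},\X\bigr)\subseteq L_{V_1,V_{k-1}}.
\]
Let $Y$ be the subspace coordinate of the first element of the set on the left. Then $V_1\subseteq Y\subseteq V_{k-1}$. The numbers
\[
b_j=\dim(Y\cap V_j)-\dim(Y\cap V_{j-1})\in\{0,1\}
\]
satisfy $b_1=1$ and $b_k=0$. Thus $b_i=1$ and $b_{i+1}=0$ for some $i\in[k-1]$. For this $i$, the space $Y\cap V_{i+1}=Y\cap V_i$ is not contained in $V_{i-1}$, so
\begin{equation}\label{eq:recover}
V_i=V_{i-1}+(Y\cap V_{i+1}).
\end{equation}

Now choose the flag uniformly at random, fix $i$, and condition on all its members except $V_i$. There are $q+1$ equally likely choices of $V_i$. They give at most $A$ values of $Y$, and each value satisfies \eqref{eq:recover} for at most one choice. Hence \eqref{eq:recover} holds for this $i$ with probability at most $A/(q+1)$. Since it always holds for some $i$, we obtain $1\le(k-1)A/(q+1)$. This is false for large $q$.
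\end{proof}

\subsection{Prescribing All Three Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
Consider finitely many classes of closure dimension $0$ placed on disjoint parts of an example space. Their union has closure dimension $0$, and its Helly number and nested branching dimension are the maxima over the parts. Indeed, the closure of a nonempty realizable sample is computed within one part, each nested branching tree lies in one part, and languages from different parts are disjoint.

Wang and Ye~\cite[Appendix D]{WY} give finite classes of closure dimension $0$ with $(\h,\nbd)=(h,h-1)$ and, for $d\ge2$, with $(\h,\nbd)=(2,d)$. Let $\C_2$ be their disjoint union, using only the first class if $d=1$. Let $\C$ be the disjoint union of $\C_1$ and $\C_2$, and view all three classes on its example space $\X$. By Lemma~\ref{lem:flags}, we have $\cd(\C)=0$, $\h(\C)=h$, $\nbd(\C)=d$, and $\kappa(\C)\ge k$.

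By Corollary~\ref{cor:linear} and Lemma~\ref{lem:helly}, respectively, $\C_1$ and $\C_2$ have stable $(k+1)$-ary medians $f_1$ and $f_2$. Define a $(k+1)$-ary map for $\C$ as follows. If at least $k$ arguments belong to $(\C_a)^\cap_\infty$, replace any other argument by $\X$ and apply $f_a$. There is at most one such $a$ because $k\ge2$. If there is none, return $\X$.

The join of $k$ arguments is $\X$ unless they all lie in one part, so this map is a median. When $k$ arguments are fixed, its values lie among boundedly many values of $f_1$, boundedly many values of $f_2$, and $\X$. It is therefore stable, and $\kappa(\C)=k$.
\end{proof}

\end{document}
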